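\documentclass[a4paper,12pt,notitlepage]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{thm}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[lemma]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[lemma]{Remark}
\newtheorem{ex}[lemma]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\uge}{\sqsupseteq}
\newcommand{\eps}{\varepsilon}

\title{Prior-independent comparisons by finite decision problems
  define lattices only along forests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fix a finite set of states and any family of reward functions, each with
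finitely many actions. Call one channel better than another if it yields at
least the same expected reward for every function in the family and every prior.
We prove that such a preorder defines a lattice if and only if it amounts to
Blackwell's comparison on the edges of a forest on the states. In all other
cases even Riesz interpolation fails, and infinite output spaces do not help.
\end{abstract}

\section{Introduction}

Blackwell~\cite{Bl} ranks two channels with a common input by asking whether
one of them is at least as useful as the other in every decision problem. For two
input symbols this comparison defines a lattice. Bertschinger and
Rauh~\cite{BR} showed that for three or more symbols it does not. They also
showed that it does not help to keep only the decision problems with two actions,
which leads to the zonotope order. Can the lattice be rescued by some other
choice of decision problems? We answer this question for all families of reward
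functions with finitely many actions, when the comparison is required to hold
for every prior.

Let $\X$ be a set of $n\ge2$ states, and let $K(\X)$ consist of the channels
(row stochastic matrices) with input $\X$ and finitely many outputs. We use the
word \emph{experiment} when an arbitrary measurable output space is allowed. A
\emph{reward function} is a map $u:\X\times\A\to\R$, where $\A$ is a finite
nonempty set of actions. For a prior $p$, an agent who sees the output of
$\kappa$ can secure the expected reward
\[
  R(\kappa,p,u)=\sum_y\max_{a\in\A}\sum_x p(x)\kappa(x;y)u(x,a).
\]
For experiments, the sum over $y$ becomes an integral.

\begin{defn}
Let $\U$ be a family of reward functions. Write $\kappa\uge_\U\mu$ if
$R(\kappa,p,u)\ge R(\mu,p,u)$ for all $u\in\U$ and all priors $p$. This preorder
\emph{defines a lattice} if the partial order that it induces on its equivalence
classes in $K(\X)$ is a lattice.
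\end{defn}

The family may be infinite, and the action set may depend on $u$. The family of
all reward functions gives the Blackwell order $\uge$. Other choices give the
zonotope order, Blackwell's $k$-decision orders, comparison by the probability of
guessing the input, and comparison by monotone decision problems. We need one
more example. For $S\subseteq\X$, let $\kappa|_S$ consist of the rows of $\kappa$
indexed by $S$.

\begin{defn}
Let $G$ be a graph with vertex set $\X$. Write $\kappa\uge_G\mu$ if
$\kappa|_P\uge\mu|_P$ for every edge $P$ of $G$.
\end{defn}

\begin{thm}\label{thm:main}
For every family $\U$ of reward functions with finitely many actions, the
following statements are equivalent:
\begin{enumerate}
\item $\uge_\U$ defines a lattice.
\item Whenever $\kappa_1,\kappa_2,\mu_1,\mu_2\in K(\X)$ satisfy
  $\kappa_i\uge_\U\mu_j$ for all $i,j$, there is an experiment $\nu$ with
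  $\kappa_i\uge_\U\nu\uge_\U\mu_j$ for all $i,j$.
\item There is a forest $G$ on $\X$ such that $\uge_\U$ and $\uge_G$ agree on
  $K(\X)$.
\end{enumerate}
\end{thm}

Statement 2) is a weak form of the Riesz interpolation property. If it holds, we
say that $\U$ \emph{interpolates}. It follows from the existence of least upper
bounds of pairs, and also from the existence of greatest lower bounds of pairs.
Hence 1) implies 2), and asking only for a semilattice produces no further
examples.

\begin{cor}\label{cor:main}
Suppose that $\uge_\U$ defines a lattice.
\begin{enumerate}
\item The lattice is a product of at most $n-1$ copies of the binary Blackwell
  lattice.
\item If $n=2$, then $\uge_\U$ is the Blackwell order or makes all channels
  equivalent.
\item If $n>2$, then some channel with two identical rows is equivalent to the
  noiseless channel. If, in addition, $\uge_\U$ is invariant under all
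  permutations of $\X$, then all channels are equivalent.
\end{enumerate}
\end{cor}

For instance, on three states exactly seven of the preorders $\uge_\U$ define
lattices, one for each forest. For finite $\U$, Corollary~\ref{cor:finite} gives
a criterion that can be read off from the reward functions.

Section~\ref{sec:pairwise} shows that forests give lattices and that cycles do
not. Section~\ref{sec:extremal} reduces an interpolating family to problems
about pairs of states and at most one further problem. This remaining problem is
dealt with in Section~\ref{sec:two} for $n=2$ and in Section~\ref{sec:more} for
$n>2$.

The closest earlier results concern particular orders. The argument
of~\cite[Theorem~19]{BR} intersects two zonotopes, and it applies to orders that
lie between the Blackwell order and the zonotope order. M\"uller and
Scarsini~\cite{MS} examine a list of stochastic orders and find lattices on the
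real line (see also~\cite{KR}), but typically not in higher dimensions. Least
upper bounds of binary-input channels are applied in~\cite{OIL} to combine
sources of unknown correlation. Restricting the decision problems is an
established idea~\cite{Le,ACPS,Ch}, and Yang and Yang~\cite{YY} characterize the
orders that, like Blackwell's, also have a description by transformations of
experiments. We know of no earlier classification of the orders that define
lattices. Two of our tools are borrowed. Lemma~\ref{lem:SW} is a version of a
standard fact about spaces with interpolation~\cite{Go}, and pinching a function
between paraboloids, as in Section~\ref{sec:more}, is familiar from Ilmanen's
insertion lemma~\cite{Il}.

\section{Risk functions and pairwise orders}\label{sec:pairwise}

Products and exponentials of vectors in $\R^\X$ are taken entrywise. We write
$\one_S$ for the indicator vector of $S$, and $\one=\one_\X$. The letter $P$
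always denotes a two-element subset of $\X$.

A \emph{risk function} is a function on the orthant $\R^\X_{\ge0}$ that vanishes
at the unit vectors and is a minimum $\phi(v)=\min_a\langle\ell_a,v\rangle$ of
finitely many linear functions. Then all $\ell_a$ are nonnegative, so $\phi$ is
nonnegative, nondecreasing, concave and positively homogeneous. For
$p\in\R_{\ge0}^\X$, the function $\phi^p(v)=\phi(pv)$ is again a risk function.
To a reward function $u$ we associate the risk function $\phi_u$ with
$\ell_a(x)=\max_{a'}u(x,a')-u(x,a)$.

Let $\Delta\subset\R^\X$ be the probability simplex. Let $V$ be the space of
finite signed Borel measures on $\Delta$, with the total variation norm
$\|\cdot\|$, and let $V_+$ be the set of nonnegative measures. A continuous
homogeneous function $f$ on the orthant acts on $V$ by $f(\sigma)=\int f\,d\sigma$.
For $v\neq0$ let $[v]$ be the point mass of size $\|v\|_1$ at $v/\|v\|_1$, and let
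$[0]=0$, so that $f([v])=f(v)$. Put $p\sigma=\int[pv]\,\sigma(dv)$, so that
$\phi(p\sigma)=\phi^p(\sigma)$.

A channel $\kappa$ with columns $\kappa_y$ has the \emph{standard measure}
$[\kappa]=\sum_y[\kappa_y]$, and
\begin{equation}\label{eq:R}
  R(\kappa,p,u)=\sum_xp(x)\max_au(x,a)-\phi_u^p([\kappa]).
\end{equation}
The same formula holds for an experiment $(Q_x)_{x\in\X}$, whose standard measure
is the image of $Q=\sum_xQ_x$ under $(dQ_x/dQ)_{x\in\X}$. We identify experiments
with their standard measures. These form the weakly compact set of all $m\in V_+$
with $\int v\,m(dv)=\one$, and channels correspond to the finitely supported
ones. The restriction of $m$ to the states in $S$ is $\one_Sm$. Risk functions
ignore point masses at the vertices of $\Delta$. By adding such masses, every
$m\in V_+$ with $\|m\|\le1$ can be turned into an experiment.

Given $\U$, define a preorder on $V$ by
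\[
  \sigma\le\tau\quad:\Longleftrightarrow\quad
  \phi_u^p(\sigma)\le\phi_u^p(\tau)\text{ for all }u\in\U,\ p\in\R_{\ge0}^\X.
\]
\emph{Inequalities between measures always refer to this preorder.}
By~\eqref{eq:R}, $\kappa\uge_\U\mu$ if and only if $[\kappa]\le[\mu]$. The maps
$\sigma\mapsto p\sigma$ are monotone. With $\omega=[\one]$, we have
\begin{equation}\label{eq:unit}
  -\|\sigma\|\,\omega\le\sigma\le\|\sigma\|\,\omega ,
\end{equation}
because every risk function satisfies $0\le\phi(v)\le\phi(\one)$ on $\Delta$.

\begin{lemma}\label{lem:approx}
For every $\sigma\in V$ there are finitely supported $\sigma_k^-,\sigma_k^+\in V$,
$k\ge1$, such that $\phi(\sigma_k^-)\le\phi(\sigma)\le\phi(\sigma_k^+)$ for all
risk functions $\phi$, and $|f(\sigma_k^\pm)-f(\sigma)|\le\|\sigma\|/k$ for all
$f$ that are $1$-Lipschitz on $\Delta$. They are experiments if $\sigma$ is one.
Moreover, the preorder $\uge_\U$ on $K(\X)$ determines the preorder on $V$.
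\end{lemma}
\begin{proof}
Triangulate $\Delta$ with mesh at most $1/k$. For $\sigma\in V_+$, obtain
$\sigma_k^+$ by moving the mass in each relatively open simplex to its centre of
mass. Obtain $\sigma_k^-$ by distributing the mass at each point over the
vertices of its simplex according to the barycentric coordinates. The
inequalities are Jensen's. In general, treat the two parts of the Jordan
decomposition in opposite ways. For the last statement, $\sigma\ge0$ if and only
if $\sigma_k^+\ge0$ for all $k$. Up to masses at the vertices of $\Delta$, each
$\sigma_k^+$ is a positive multiple of some $[\kappa]-[\mu]$.
\end{proof}

A \emph{hinge} on $P=\{x,x'\}$ is a function $\min\{av_x,bv_{x'}\}$ with $a,b>0$.
On the corresponding edge of $\Delta$, its graph is a tent. A risk function of
the two coordinates in $P$ is a sum of hinges, one for each of its kinks. Hence
$\kappa|_P\uge\mu|_P$ if and only if $\eta([\kappa])\le\eta([\mu])$ for all hinges
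$\eta$ on $P$. In particular, $\uge_G$ is of the form $\uge_\U$: for each edge
$P$, take the action set $P$ and reward the agent for naming the state. Note also
that the values of the hinges on $P$ at an experiment $m$ determine $\one_Pm$,
since hinges and linear functions span a dense set of continuous functions on the
edge.

The \emph{conflict graph} $G_\U$ consists of the pairs $P$ such that
$\phi_u^{\one_P}\ne0$ for some $u\in\U$. This means that no action of $u$ is
optimal in both states of $P$.

\begin{lemma}\label{lem:conflict}
If $\uge_\U$ agrees with $\uge_G$, then $G=G_\U$.
\end{lemma}
\begin{proof}
Let $\kappa_P$ give the two states in $P$ a common output and every other state
its own output. Under $\uge_G$, it is equivalent to the noiseless channel if and
only if $P\notin G$. Under $\uge_\U$, this happens if and only if $P\notin G_\U$,
because $\phi_u^p([\kappa_P])=\phi_u(p\one_P)$.
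\end{proof}

\begin{prop}\label{prop:forest}
If $G$ is a forest, then $\uge_G$ defines a lattice, namely the product of one
binary Blackwell lattice for each edge.
\end{prop}
\begin{proof}
The Blackwell order on two states defines a lattice~\cite[Proposition~16]{BR}. So
it suffices to realize any prescribed restrictions to the edges, up to Blackwell
equivalence. Order the states so that each has at most one earlier neighbour, and
suppose that $\kappa$ has been constructed on the states before $x$. If $x$ has no
earlier neighbour, add an arbitrary row. Otherwise let $x'$ be that neighbour, and
let $\mu$ be prescribed on $\{x,x'\}$. Use pairs $(y,z)$ as outputs. Give them the
probabilities $\kappa(w;y)\mu(x';z)$ in each earlier state $w$, and
$\kappa(x';y)\mu(x;z)$ in the state $x$. On the earlier states, $z$ is independent
noise. On $\{x,x'\}$, $y$ is independent noise.
\end{proof}

\begin{prop}\label{prop:cycle}
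If $\uge_\U$ agrees with $\uge_G$, where $G$ is a cycle through all $n\ge3$
states, then $\U$ does not interpolate.
\end{prop}
\begin{proof}
By Lemma~\ref{lem:approx}, the two preorders agree on experiments as well. Number
the states $1,\dots,n$ along the cycle. For $a\in\{1,2\}$ and $b\in\{3,4,5,6\}$
let $v_{ab}=(\frac{2a}3,\frac{2b}9,1,\dots,1)$. The probability distributions of
$(a,b)$ with uniform marginals are the nonnegative arrays of the form
\[
  \pi_h(1,b)=\tfrac18+h_b-h_{b-1},\qquad \pi_h(2,b)=\tfrac18-h_b+h_{b-1},
\]
where $h=(h_3,h_4,h_5)$ and $h_2=h_6=0$. Each gives a channel with standard
measure $m_h=\sum_{a,b}\pi_h(a,b)[v_{ab}]$. For every edge $P\ne\{1,2\}$, the
restriction $\one_Pm_h$ does not depend on $h$.

Let $\nu$ be an experiment with $m_h\le\nu\le m_{h'}$. Then
$\one_P\nu=\one_Pm_h$ for all edges $P\neq\{1,2\}$. Thus, for $\nu$-almost every
$v$, the two coordinates in $P$ either both vanish or have the same ratio as in
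some $v_{ab}$. These edges form a spanning path, so $v$ is a multiple of some
$v_{ab}$. The edges $\{n,1\}$ and $\{2,3\}$ show that $a$ and $b$ are uniformly
distributed. Hence $\nu$ is itself of the form $m_{h''}$.

On the edge $\{1,2\}$, the hinges take the following values, up to positive
factors:
\[
  \sum_{a,b}\pi_h(a,b)\min\{ta,b\}
  =\sum_{a,b}\tfrac18\min\{ta,b\}
   +\sum_{b=3}^5h_b\operatorname{length}\bigl([t,2t]\cap[b,b+1]\bigr),
  \quad t>0.
\]
The last sum is piecewise linear in $t$ and vanishes outside $(\frac32,6)$. At
the breakpoints $2,\frac52,3,4,5$ it equals $h_3$, $h_3+h_4$, $h_3+h_4+h_5$,
$h_4+h_5$, $h_5$. Therefore $m_h\le m_{h'}$ if and only if $z(h)\le z(h')$
entrywise, where
\[
  z(h)=(h_3,\ h_4+h_5,\ h_3+h_4,\ h_5).
\]
Now let $16h$ be $(0,0,0)$, $(1,-1,0)$, $(1,0,0)$ and $(1,-1,1)$. All four arrays
$\pi_h$ are nonnegative, and $16z(h)$ is
\[
  (0,0,0,0),\quad(1,-1,0,0),\quad(1,0,1,0),\quad(1,0,0,1).
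\]
The first two vectors lie below the last two. The only vector in between is
$(1,0,0,0)$, and it violates the identity $z_1+z_2=z_3+z_4$.
\end{proof}

\section{Extremal decision problems}\label{sec:extremal}

It remains to prove that 2) implies 3) in Theorem~\ref{thm:main}. We use
induction on $n$. \emph{Until the end of that proof, we assume that $\U$
interpolates and that the implication holds for all smaller sets of at least two
states.}

\begin{lemma}\label{lem:interp}
Let $A,B\subset V$ be nonempty, with $\alpha\le\beta$ for all $\alpha\in A$,
$\beta\in B$. Let $m\in V_+$ be nonzero, with $m\pm\sigma\in V_+$ for all
$\sigma\in A\cup B$. Then there is $\gamma\in V$ such that
$\alpha\le\gamma\le\beta$ for all $\alpha\in A$, $\beta\in B$, and
\[
  m+\gamma\in V_+,\qquad\|\gamma\|\le(2n+1)\|m\|.
\]
In particular, one can always interpolate between finite subsets of $V$.
\end{lemma}
\begin{proof}
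We first show that there is an experiment between any two such sets of
experiments. If both sets have two elements, replace each $\alpha$ by $\alpha_k^-$
and each $\beta$ by $\beta_k^+$, interpolate, and take a weak limit point as
$k\to\infty$. Finite sets follow by induction, and arbitrary sets by weak
compactness.

In general, each $(m+\sigma)/(2\|m\|)$ with $\sigma\in A\cup B$ lies in $V_+$ and
has norm at most one. Turn these measures into experiments by adding masses at
the vertices, let $\nu$ be an experiment in between, and put
$\gamma=2\|m\|\nu-m$. The bound follows from $\|\nu\|=n$.
\end{proof}

Let $C$ be the cone of all linear functionals $\theta$ on $V$ such that
$\theta(\sigma)\ge0$ whenever $\sigma\ge0$. By~\eqref{eq:unit},
$|\theta(\sigma)|\le\|\sigma\|\theta(\omega)$ for $\theta\in C$. Let $E$ be the
set of nonzero risk functions that lie on extreme rays of $C$. If $\phi\in E$ and
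all entries of $p$ are positive (we write $p>0$), then $\phi^p\in E$, because
$\sigma\mapsto p\sigma$ is an automorphism of the preordered space $V$.

\begin{lemma}\label{lem:extreme}
Every risk function in $C$ is a finite sum of elements of $E$. Hence $\sigma\ge0$
if and only if $\phi(\sigma)\ge0$ for all $\phi\in E$.
\end{lemma}
\begin{proof}
Cover the orthant by finitely many closed, convex, full-dimensional cones on which
the given risk function is linear. Let $L$ be the finite-dimensional space of
functions that are linear on each of these cones. Suppose that $\phi\in C\cap L$
and $\phi=\theta+\theta'$ with $\theta,\theta'\in C$. We claim that $\theta$ is a
risk function in $L$.

For $m\in V_+$ let $\bar m=\int v\,m(dv)$. Jensen's inequality gives
$[\bar m]-m\ge0$. So $v\mapsto\theta([v])$ is homogeneous and superadditive, and
hence concave. It vanishes at each unit vector $v$, since there $\pm[v]\ge0$. If
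$m$ is carried by one of the cones, then $\phi$ vanishes at $[\bar m]-m$, and
therefore so does $\theta$. It follows that $v\mapsto\theta([v])$ is linear on
each cone, and that $\theta(m)=\int\theta([v])\,m(dv)$ for such $m$. These $m$ span
$V$, which proves the claim.

Thus $C\cap L$ is a face of $C$ that consists of risk functions. It is a closed
pointed cone of finite dimension, so it is generated by its extreme rays.
\end{proof}

The next lemma says that extremal risks can be prescribed almost at will.

\begin{lemma}\label{lem:SW}
Let $T$ be a compact metric space. Let $\theta_t$, $t\in T$, be pairwise
non-proportional elements of $E$ such that $\hat\sigma(t)=\theta_t(\sigma)$ is
continuous for each $\sigma\in V$. Let $\alpha\le\beta$ in $V$, and let $f$ be
continuous on $T$ with $\hat\alpha\le f\le\hat\beta$. Then $f$ is a uniform limit
of functions $\hat\sigma$ with $\alpha\le\sigma\le\beta$.
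\end{lemma}
Either bound can be dropped, by using a large multiple of $\pm\omega$ in its
place.
\begin{proof}
We first prove the following statement.
\begin{itemize}
\item[$(*)$] If $\sigma_1,\sigma_2\le\tau$ and $\eps>0$, then there is $\gamma$
  with $\sigma_1,\sigma_2\le\gamma\le\tau$ and
  $\hat\gamma<\max\{\hat\sigma_1,\hat\sigma_2\}+\eps$ on $T$.
\end{itemize}
Fix $t$. The function
$N(\rho_1,\rho_2)=\inf\{\theta_t(\gamma):\gamma\ge\rho_1,\rho_2\}$ is finite and
sublinear on $V\times V$. By the Hahn--Banach theorem, it has a linear minorant
$\theta'(\rho_1)+\theta''(\rho_2)$ that agrees with it at $(\sigma_1,\sigma_2)$.
Since $N(\rho_1,\rho_2)\le0$ for $\rho_1,\rho_2\le0$, we have
$\theta',\theta''\in C$. Since $N(\rho,\rho)=\theta_t(\rho)$, we have
$\theta'+\theta''=\theta_t$. By extremality, both summands are multiples of
$\theta_t$, and so
$N(\sigma_1,\sigma_2)\le\max\{\hat\sigma_1(t),\hat\sigma_2(t)\}$. Hence some
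$\gamma_t\ge\sigma_1,\sigma_2$ satisfies the strict inequality in $(*)$ on a
neighbourhood of $t$. Finitely many of these neighbourhoods cover $T$.
Interpolating between $\{\sigma_1,\sigma_2\}$ and the set consisting of $\tau$ and
the corresponding $\gamma_t$ gives $(*)$.

By $(*)$, the uniform closure of $\{\hat\sigma:\sigma\in V\}$ is a vector lattice.
Any two of the $\theta_t$ are linearly independent, so its elements take arbitrary
values at any two points. By the lattice form of the Stone--Weierstrass theorem,
it contains every continuous function. Choose $\sigma_1$ with $\hat\sigma_1$ close
to $f$. By $(*)$, there is $\gamma\ge\sigma_1,\alpha$ with $\hat\gamma$ close to
$f$. Now apply $(*)$ to $-\gamma,-\beta\le-\alpha$, and change the sign of the
result.
\end{proof}

Let $H=\{s\in\R^\X:\sum_xs_x=0\}$, with its Euclidean norm $|\cdot|$, its closed
balls $B_r$ around $0$ and its Lebesgue measure. For $s\in H$ write
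$\phi_s=\phi^{\exp(s)}$. The functions $\phi^p$ with $p>0$ are exactly the
positive multiples of the $\phi_s$.

\begin{lemma}\label{lem:rigid}
Let $\phi$ be a risk function that depends on every coordinate. If $p_k>0$ and
$\phi^{p_k}\to\phi$ at all rational points, then $p_k\to\one$. In particular, the
$\phi_s$ are pairwise non-proportional.
\end{lemma}
\begin{proof}
Write $\phi=\min_{a\in\A}\langle\ell_a,\cdot\rangle$, where each $a$ is the unique
minimizer at some interior point $v_a$ of the orthant. Concave functions that
converge on a dense subset of an open convex set converge locally uniformly, and
their supergradients converge wherever the limit is
differentiable~\cite[Theorems 10.8 and 24.5]{Ro}. At the points $v_a$, this gives
maps $b_k:\A\to\A$ with $p_k\ell_{b_k(a)}\to\ell_a$. The limits are distinct, so
$b_k$ is eventually a bijection. Summing over $a$ gives
$p_k\sum_a\ell_a\to\sum_a\ell_a$, and all entries of $\sum_a\ell_a$ are positive
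by assumption.
\end{proof}

We now split off the part of a risk function that concerns pairs of states. Put
\[
  \phi^\circ=\sum_P\phi^{\one_P}\quad\text{if }n>2,\qquad\qquad
  \phi^\circ=0\quad\text{if }n=2.
\]
If $\phi\in C$, then each $\phi^{\one_P}$ lies in $C$, and so does $\phi^\circ$.
Also $(\phi^p)^\circ=(\phi^\circ)^p$. Call $\phi\in E$ \emph{full} if
$\phi\ne\phi^\circ$. By extremality, an element of $E$ that is not full depends on
only two coordinates.

\begin{lemma}\label{lem:boundary}
\begin{enumerate}
\item Let $S\subsetneq\X$ with $|S|\ge2$. Then the subgraph $G_\U[S]$ induced on
  $S$ is a forest, and the restrictions of the reward functions to $S$ define the
  preorder $\uge_{G_\U[S]}$ on $K(S)$.
\item For $\phi\in E$, the function $\phi-\phi^\circ$ vanishes on the boundary of
  the orthant. If $\phi$ is full, then $\phi$ depends on every coordinate.
\end{enumerate}
\end{lemma}
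\begin{proof}
1) Extend channels from $S$ to $\X$ by giving each new state its own output. This
preserves the order. Restricting an interpolating experiment back to $S$ shows
that the restricted family interpolates. Now use the induction hypothesis and
Lemma~\ref{lem:conflict}.

2) For $n=2$ the first claim is part of the definition of a risk function. Let
$n>2$, and let $v$ vanish outside a set $S$ of $n-1$ states. All hinges vanish at
$\sigma=[v]-\sum_P[\one_Pv]$, which is carried by the face of $\Delta$ belonging
to $S$. By 1) and Lemma~\ref{lem:approx}, $\pm\sigma\ge0$, and so
$\phi(v)=\phi^\circ(v)$. Finally, if $\phi$ does not depend on $v_x$, then neither
does $\phi-\phi^\circ$. Putting $v_x=0$ shows that $\phi$ is not full.
\end{proof}

\begin{prop}\label{prop:one}
If $\phi,\phi'\in E$ are full, then $\phi'=\phi^p$ for some $p>0$.
\end{prop}
\begin{proof}
The idea is that $\phi$ and $\phi'$ carry the same information after averaging
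over all priors, in conflict with Lemma~\ref{lem:SW}. Call $\sigma\ge0$
\emph{hidden} if $\theta^\circ(\sigma)=0$ for all $\theta\in E$. Sums of hidden
elements are hidden, and so is everything between $0$ and a hidden element.

There is a hidden $\tau$ with $\phi(\tau)>0$ and $\phi'(\tau)>0$. For $n=2$, take
$\omega$. For $n>2$, choose $v$ with $\phi(v)\ne\phi^\circ(v)$, and put
\[
  \alpha=[v],\qquad\beta=\sum_P[\one_Pv],\qquad\tau_P=\alpha+\beta-2[\one_Pv].
\]
Since $\alpha,\beta\ge[\one_Pv]$, we have $\pm(\alpha-\beta)\le\tau_P$ for all
$P$. Let $\tau$ lie in between. Then $\tau\ge0$ and
$\phi(\tau)\ge|\phi(v)-\phi^\circ(v)|>0$. Moreover,
$0\le\theta^{\one_P}(\tau)\le\theta^{\one_P}(\tau_P)=0$ for all $\theta\in E$ and
all $P$, so $\tau$ is hidden. Add to $\tau$ the corresponding element for $\phi'$.

The function $\psi=\phi-\phi^\circ$ is Lipschitz and vanishes on the boundary.
Thus $|\psi(v)|$ is at most a constant times $\min_xv_x$, and
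$s\mapsto\psi(e^s)$ is integrable on $H$. Let $g(v)=\prod_xv_x^{1/n}$. By
homogeneity and a translation in $H$,
\[
  \int_H\psi(e^sv)\,ds=c\,g(v),\qquad c=\int_H\psi(e^s)\,ds .
\]
On the boundary both sides are zero. The analogous formula for $|\psi|$ justifies
the use of Fubini's theorem, which gives $\int_H\phi_s(\sigma)\,ds=c\,g(\sigma)$
for every hidden $\sigma$. The same holds for $\phi'$ with another constant. For
$\sigma=\tau$, both integrals are positive. Hence
\begin{equation}\label{eq:ratio}
  \frac{\int_H\phi_s(\sigma)\,ds}{\int_H\phi_s(\tau)\,ds}
  =\frac{g(\sigma)}{g(\tau)}
  =\frac{\int_H\phi'_s(\sigma)\,ds}{\int_H\phi'_s(\tau)\,ds}
  \qquad\text{whenever }0\le\sigma\le\tau.
\end{equation}

Suppose that $\phi'$ is not of the form $\phi^p$. Choose a ball $B_r$ that
contributes more than two thirds of both outer denominators. By
Lemmas~\ref{lem:rigid} and~\ref{lem:boundary}, the functions $\phi_s$ and
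$\phi'_s$, indexed by two disjoint copies of $B_r$, are pairwise
non-proportional. Lemma~\ref{lem:SW} gives $0\le\sigma\le\tau$ such that,
uniformly on $B_r$, $\phi_s(\sigma)$ is as close as we like to $\phi_s(\tau)$ and
$\phi'_s(\sigma)$ is as close as we like to $0$. Then the left side
of~\eqref{eq:ratio} is larger than $\frac12$ and the right side is smaller.
\end{proof}

\section[The binary case]{The case $|\X|=2$.}\label{sec:two}

Let $\X=\{0,1\}$. Identify $s\in\R$ with $(s,-s)\in H$, and let
$\eta(v)=\min\{v_0,v_1\}$. The hinges are the positive multiples of the $\eta_s$.

\begin{prop}\label{prop:two}
If $n=2$ and $\U$ interpolates, then $\uge_\U$ is the Blackwell order or makes all
channels equivalent.
\end{prop}
\begin{proof}
If $E$ is empty, all channels are equivalent. Otherwise, by
Proposition~\ref{prop:one}, $E$ consists of the positive multiples of the $\phi_s$
for a single function
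\[
  \phi=\sum_{j=1}^kc_j\eta_{t_j},\qquad c_j>0,\quad t_1<\dots<t_k.
\]
If $k=1$, then $E$ is the set of all hinges, and we obtain the Blackwell order.
Suppose that $k\ge2$. Then $\sum_jc_je^{-zt_j}=0$ for some $z\in\mathbb C$.
Otherwise, by Hadamard's factorization theorem, this entire function would be a
single exponential.

Write $\hat\sigma(s)=\phi_s(\sigma)$, and let $\beta=[(3,3)]-[(1,2)]-[(2,1)]$. The
function $s\mapsto\eta_s(\beta)$ is nonnegative, has compact support and equals
$1$ at $s=0$. So $\beta\ge0$, and $\hat\beta$ is nonzero and supported in a compact
interval $T$. Choose a continuous $f$ with $0\le f\le\hat\beta$ and
$\int e^{zs}f(s)\,ds\ne0$. A sufficiently narrow bump will do.

By Lemma~\ref{lem:SW}, there is $0\le\gamma\le\beta$ with $\hat\gamma$ close to $f$
on $T$. By Lemma~\ref{lem:approx}, there are finitely supported
$\gamma^-\le\gamma\le\gamma^+$ with $\hat\gamma^\pm$ close to $f$ on $T$. Apply
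Lemma~\ref{lem:interp} to $\{0,\gamma^-\}$ and $\{\beta,\gamma^+\}$, with a
finitely supported $m$. We obtain $\sigma$ such that $m+\sigma\in V_+$, and
$\hat\sigma$ vanishes outside $T$ and is uniformly close to $f$. With good enough
approximations,
\begin{equation}\label{eq:nonzero}
  \int e^{zs}\hat\sigma(s)\,ds\neq0.
\end{equation}

We claim that $s\mapsto\eta_s(\sigma)$ has compact support. For $\rho\in V$ put
\[
  F_\rho(s)=e^{-s}\eta_s(\rho)=\int\min\{v_0,e^{-2s}v_1\}\,\rho(dv).
\]
The function $F_m$ is constant near $-\infty$, and $F_{m+\sigma}$ is
nonincreasing. Since $\hat\sigma$ vanishes near $-\infty$, we have
\[
  \sum_jc_je^{t_j}F_{m+\sigma}(s+t_j)=\sum_jc_je^{t_j}F_m(s+t_j)
\]
there. A sum of nonincreasing functions is constant only if each of them is.
Hence $F_{m+\sigma}$ is constant near $-\infty$, and the equation shows that the
constant is the same as for $F_m$. So $\eta_s(\sigma)=0$ near $-\infty$. Exchanging
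the two states gives the same near $+\infty$. Consequently,
\[
  \int e^{zs}\hat\sigma(s)\,ds
  =\Bigl(\sum_jc_je^{-zt_j}\Bigr)\int e^{zs}\eta_s(\sigma)\,ds=0,
\]
which contradicts~\eqref{eq:nonzero}.
\end{proof}

\section[The general case]{The case $|\X|>2$.}\label{sec:more}

Now $H$ has dimension $d=n-1\ge2$. We keep the assumptions of
Section~\ref{sec:extremal}.

\begin{prop}\label{prop:nofull}
If $n>2$, then $E$ has no full element.
\end{prop}

Suppose that $\phi\in E$ is full, and normalize it by $\phi(\omega)=1$. Write
$\hat\sigma(s)=\phi_s(\sigma)$. This is the risk of $\sigma$ as a function of the
prior. The following lemma shows that, locally, every small $C^2$ function is such
a risk, with a uniform bound on the measure. We then show that this is impossible.

\begin{lemma}\label{lem:pinch}
There are $\rho>0$ and $M$ such that every $w$ with $\|w\|_{C^2(H)}\le\rho$ agrees
on $B_\rho$ with $\hat\gamma$ for some $\gamma\in V$ with $\|\gamma\|\le M$.
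\end{lemma}
\begin{proof}
Let $E_r$ consist of the elements of $E$ that are not multiples of any $\phi_s$
with $s\in B_r$.

\emph{Step 1: There is $\tau\in V$ with $\hat\tau(0)<0$ and
$\theta(\tau)\ge\theta(\omega)$ for all $\theta\in E_1$.}
The set $\{\theta\in C:\theta(\omega)=1\}$ is convex and compact for pointwise
convergence on $V$, and $\phi$ is one of its extreme points. Let $F$ be its
intersection with $E_1$. If $\phi$ were in the closure of $F$, then a sequence in
$F$ would converge to $\phi$ at all rational points of the orthant. Only finitely
many of its terms can depend on just two coordinates, since $\phi$ depends on all
$n>2$ coordinates. By Proposition~\ref{prop:one}, the other terms have the form
$\phi^{p_k}$. Lemma~\ref{lem:rigid} gives $p_k\to\one$, contrary to the definition
of $E_1$.

By Milman's theorem, the extreme points of the closed convex hull of $F$ lie in the
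closure of $F$. So $\phi$ is not in this hull, and some element of $V$ separates it
strictly from $F$. Adding a multiple of $\omega$ and rescaling gives $\tau$.

\emph{Step 2: Approximate coordinates.}
Fix $0<r<\frac12$ such that $\hat\tau<-r^2$ on $B_{2r}$. Fix a smooth even
probability density $\chi$ supported in $B_{r/4}$. To \emph{smooth} a measure
$\sigma$ means to replace it by $\int(e^t\sigma)\chi(t)\,dt$. This replaces
$\theta(\sigma)$ by $\int\theta_t(\sigma)\chi(t)\,dt$ for $\theta\in E$, and
$\hat\sigma$ by $\hat\sigma*\chi$. It turns uniform approximation on $B_1$ into
approximation in $C^2(B_r)$.

Apply Lemma~\ref{lem:SW} on $B_1$ to the constant $1$ and to $d$ linear coordinates
on $H$, and smooth the results. We obtain $\xi_0,\dots,\xi_d\in V$ such that, at
every $q\in B_r$, the $1$-jets (values and gradients) of
$\hat\xi_0,\dots,\hat\xi_d$ form a basis of $\R^{d+1}$. By compactness, there is a
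constant $L$ with the following property. For every $q\in B_r$ and
$J\in\R^{d+1}$, there is $\xi=\sum_ja_j\xi_j$ such that $\hat\xi$ has the $1$-jet
$J$ at $q$ and
\begin{equation}\label{eq:jet}
  \max\bigl\{|a_0|,\dots,|a_d|,\ \|\xi\|,\ \|\hat\xi\|_{C^2(B_r)}\bigr\}\le L|J|.
\end{equation}

\emph{Step 3: An approximate paraboloid.}
Let $b=\int|t|^2\chi(t)\,dt\le r^2/16$, and let
$f(s)=\max\{|s|^2-b,\hat\tau(s)\}$. Then $f(s)=|s|^2-b$ on $B_{2r}$, and so
$(f*\chi)(s)=|s|^2$ on $B_r$. For $0<\eps\le r^2/4$, Lemma~\ref{lem:SW} gives
$h_0\ge\tau$ with $|\hat h_0-f|\le\eps$ on $B_1$. Let $h$ be obtained by smoothing
$h_0$. Then
\begin{equation}\label{eq:near}
  \hat h(s)=|s|^2+O(\eps)\quad\text{in }C^2(B_r).
\end{equation}
We also have
\begin{equation}\label{eq:far}
  \theta(h)\ge\tfrac{r^2}{36}\,\theta(\omega)\quad\text{for all }\theta\in E_r.
\end{equation}
Indeed, let $\theta\in E_r$ and $|t|\le r/4$. If $\theta_t\in E_1$, then
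$\theta_t(h_0)\ge\theta_t(\tau)\ge\theta_t(\omega)$. Otherwise $\theta_t$ is a
multiple of some $\phi_s$ with $3r/4<|s|\le1$. In that case
$\phi_s(h_0)\ge f(s)-\eps\ge r^2/4$, while $\phi_s(\omega)=\phi(e^s)\le3$. In both
cases,
$\theta_t(h_0)\ge\frac{r^2}{12}\theta_t(\omega)\ge\frac{r^2}{36}\theta(\omega)$.
Integration against $\chi$ gives~\eqref{eq:far}.

\emph{Step 4: Pinching.}
Let $\rho\le r$ and $\|w\|_{C^2}\le\rho$. For $q\in B_\rho$ put
\[
  \alpha_q=\xi_q^--h,\qquad\beta_q=\xi_q^++h,
\]
where $\xi_q^\pm$ are chosen as in Step~2 such that $\hat\alpha_q$, $\hat\beta_q$
and $w$ have the same $1$-jet at $q$. By~\eqref{eq:near}, the jets required of
$\hat\xi_q^\pm$ are $O(\rho+\eps)$, with a constant that is independent of
$\rho,\eps,q,w$. By~\eqref{eq:jet} and~\eqref{eq:near}, we can now fix $\rho$ and
$\eps$ so small that the following holds for all $q$ and $w$:
\begin{itemize}
\item The coefficients of $\xi_q^\pm$ lie in $[-1,1]$, and
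  $\|\xi_q^\pm\|\le r^2/36$.
\item The Hessians of $w-\hat\alpha_q$ and $\hat\beta_q-w$, which are
  $2I+O(\rho+\eps)$, are positive definite on $B_r$.
\end{itemize}
The two functions in the second item vanish to first order at $q$. Hence
$\hat\alpha_q\le w\le\hat\beta_{q'}$ on $B_r$ for all $q,q'\in B_\rho$. For
$\theta\in E_r$, the first item and~\eqref{eq:far} give
$\theta(\alpha_q)\le0\le\theta(\beta_{q'})$. This covers all of $E$, so
$\alpha_q\le\beta_{q'}$ by Lemma~\ref{lem:extreme}.

Apply Lemma~\ref{lem:interp} to these two families, with $m$ the sum of the total
variation measures of $h,\xi_0,\dots,\xi_d$. The resulting $\gamma$ satisfies
$w(q)=\hat\alpha_q(q)\le\hat\gamma(q)\le\hat\beta_q(q)=w(q)$ for all
$q\in B_\rho$. Its norm is at most $M=(2n+1)\|m\|$, which does not depend on $w$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nofull}]
We pass to linear coordinates for the prior. For small $z\in H$ we have
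$\one+z=g(\one+z)e^{s(z)}$, where $g$ is the geometric mean and $z\mapsto s(z)$ is
a local diffeomorphism of $H$ that fixes $0$. Thus
$\phi^{\one+z}(\gamma)=g(\one+z)\hat\gamma(s(z))$. After changing variables,
cutting off and rescaling, Lemma~\ref{lem:pinch} gives a small ball $D\subset H$
around $0$ and a constant $M'$ such that every smooth function $W$ on $H$ has a
representation
\begin{equation}\label{eq:rep}
  W(z)=\int W_v(z)\,\gamma(dv)\quad(z\in D),\qquad
  \|\gamma\|\le M'\|W\|_{C^2(B_1)}.
\end{equation}
Here $W_v(z)=\phi((\one+z)v)=\min_a\langle\ell_av,\one+z\rangle$.

Fix a smooth function $\zeta\ge0$, $\zeta\ne0$, with support in the interior of
$D$. For $\lambda\ge1$ put
\[
  \Lambda_\lambda(W)=\int_DW(z)\,\nabla^2\bigl(\zeta(z)\cos(\lambda|z|^2)\bigr)\,dz,
\]
where $\nabla^2$ is the Laplacian of $H$.

For $v\in\Delta$, the function $W_v$ is a minimum of boundedly many affine
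functions with bounded gradients. Its distributional Laplacian is therefore a
linear combination, with boundedly many bounded coefficients, of the surface
measures on the walls between its regions of linearity. Each wall is a convex set
of dimension $d-1\ge1$, so its intersection with $D$ is a union of parallel
segments. On each segment, parametrized by arc length, $|z|^2$ has second
derivative $2$. Van der Corput's lemma~\cite[Chapter VIII, \S1.2]{St} states that
$|\Phi''|\ge1$ on $[a,b]$ implies
\[
  \Bigl|\int_a^be^{i\lambda\Phi}\zeta\Bigr|
  \le c\,\lambda^{-1/2}\Bigl(|\zeta(b)|+\int_a^b|\zeta'|\Bigr)
\]
with an absolute constant $c$. Integrating over the segments, we find
$\Lambda_\lambda(W_v)=O(\lambda^{-1/2})$, uniformly in $v\in\Delta$.
By~\eqref{eq:rep}, there is a constant $M''$ such that
\begin{equation}\label{eq:decay}
  |\Lambda_\lambda(W)|\le M''\lambda^{-1/2}\|W\|_{C^2(B_1)}
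  \quad\text{for all smooth $W$ and all }\lambda\ge1.
\end{equation}

Now take $W(z)=\lambda^{-2}\cos(\lambda|z|^2)$. Its norm in $C^2(B_1)$ stays
bounded as $\lambda\to\infty$, and
$\nabla^2W=-4|z|^2\cos(\lambda|z|^2)+O(1/\lambda)$. Integration by parts gives
\[
  \Lambda_\lambda(W)
  =-2\int\zeta(z)|z|^2\bigl(1+\cos(2\lambda|z|^2)\bigr)\,dz+O(1/\lambda).
\]
The oscillating part tends to zero, again by van der Corput's lemma. So
$\Lambda_\lambda(W)$ tends to $-2\int\zeta(z)|z|^2dz\neq0$, which
contradicts~\eqref{eq:decay}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have seen that 1) implies 2), and 3) implies 1) by
Proposition~\ref{prop:forest}. Assume 2). For $n=2$, statement 3) is
Proposition~\ref{prop:two}. Let $n>2$ and $G=G_\U$. By
Proposition~\ref{prop:nofull} and Lemma~\ref{lem:extreme}, every $u\in\U$ satisfies
$\phi_u=\sum_P\phi_u^{\one_P}$. So $\phi_u$ is a sum of hinges on edges of $G$, and
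$\kappa\uge_G\mu$ implies $\kappa\uge_\U\mu$. The converse follows from
Lemma~\ref{lem:boundary}, applied to the edges. Thus the two preorders agree.

By the same lemma, all proper induced subgraphs of $G$ are forests. A shortest
cycle in a graph has no chords. So if $G$ is not a forest, then $G$ is a cycle
through all states, and this is excluded by Proposition~\ref{prop:cycle}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Statements 1) and 2) follow from the theorem and Proposition~\ref{prop:forest}. For
$n>2$, a forest omits some pair $P$, and the channel $\kappa_P$ from the proof of
Lemma~\ref{lem:conflict} is equivalent to the noiseless channel. By that lemma the
preorder determines the forest, and only the forest without edges is invariant
under all permutations.
\end{proof}

\begin{cor}\label{cor:finite}
Let $\U$ be a finite family of reward functions on $n\ge2$ states. Then $\uge_\U$
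defines a lattice if and only if the following conditions hold:
\begin{enumerate}
\item The conflict graph $G_\U$ is a forest.
\item $\phi_u=\sum_P\phi_u^{\one_P}$ for every $u\in\U$.
\item For every edge $P$ of $G_\U$, there is $u\in\U$ such that $\phi_u^{\one_P}$
  is a single hinge.
\end{enumerate}
\end{cor}
\begin{proof}
Conditions 2) and 3) imply that $\uge_\U$ agrees with $\uge_{G_\U}$, so the three
conditions are sufficient. Conversely, suppose that $\uge_\U$ defines a lattice.
Then 1) holds, and $\sigma\ge0$ if and only if all hinges on edges of $G_\U$ are
nonnegative at $\sigma$. Taking $\sigma=\pm([v]-\sum_P[\one_Pv])$ gives 2).

Suppose that 3) fails at $P$. In the notation of Section~\ref{sec:two}, each
nonzero $\phi_u^{\one_P}$ is then a sum $\sum_jc_j\eta_{t_j}$ of at least two
non-proportional hinges. Choose an interval $I$ that is shorter than all nonzero
differences $|t_i-t_j|$ in these finitely many sums. Choose a compact interval
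$I'$ that contains all the sets $I+t_i-t_j$. For finitely supported $\sigma$ on the
edge $P$, the function $e^s\eta_s(\sigma)$ can be any continuous piecewise linear
function of $e^{2s}$ with compact support in $(0,\infty)$. So we can arrange that
$\eta_s(\sigma)$ is nonnegative outside $I$, is at least $1$ on $I'\setminus I$,
and has minimum $-\eps<0$. For small $\eps$, all the sums
$\sum_jc_j\eta_{s+t_j}(\sigma)$ are nonnegative, since at most one term is negative
and the others then outweigh it. Hence $\sigma\ge0$, although a hinge on $P$ is
negative at $\sigma$. This is a contradiction.
\end{proof}

\begin{ex}
Guessing the state has the complete graph as its conflict graph. So do the
$k$-decision orders, and so does the family of all tests of ``$X\le x$'' against
``$X>x$'' on an ordered state set. For $n>2$, none of them defines a lattice.

The reward function in \cite[Example~18]{BR} asks the agent to name one of three
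states that did not occur. Its risk function is $6\min\{v_1,v_2,v_3\}$. The
conflict graph has no edges, but condition 2) fails.

Finally, let an agent guess one of two states, with reward $0$ for a correct guess
and $-1$ for a wrong one. This defines the Blackwell lattice. If the agent may also
abstain, with reward $-\frac13$, then the risk function has two kinks. Condition 3)
fails, and the lattice is lost.
\end{ex}

\begin{rem}
Both restrictions in the definition of $\uge_\U$ are needed for the
classification. A single reward function with a single prior ranks channels by one
number, which gives a chain. With infinitely many actions, a chain can arise even
when all priors are used. For two states, the rewards $u(0,t)=-t$ and
$u(1,t)=-1/t$, $t>0$, lead to the function $2\sqrt{v_0v_1}$ in place of $\phi_u$,
and every prior ranks channels by their Bhattacharyya coefficient.
Theorem~\ref{thm:main} makes no statement about orders that need infinite action
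sets.
\end{rem}

\end{document}
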